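\documentclass[10pt]{scrartcl}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spt}{spt}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\R}{\mathbb R}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{exam}[thm]{Example}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{Atomic Decomposition of ReLU Representations\\ by One Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-1.5cm}
\begin{abstract}
Heinecke and Hwang showed that the linear part of each affine piece of a deep rectifier network is a combination of rank one atoms. The atoms come from the first and last layers, and their coefficients are sums over paths through the layers in between. This note proves their theorem in full by a single substitution, which replaces each activation matrix by the sum of the coordinate projections onto its active neurons. The computation is the same at every depth and involves no intermediate networks. It also yields the accompanying local and global Lipschitz estimates.
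\end{abstract}

\section{Introduction}
A feedforward network with rectified linear units divides its input space into polyhedral regions and acts on each of them as an affine map~\cite{Montufar}. To use such a network as a signal representation, one would like to know which vectors analyze a signal, which vectors synthesize the output, and how the two are coupled. The atomic decomposition of Heinecke and Hwang~\cite[Theorem~5]{HH} answers these questions. Rows of the first weight matrix analyze, columns of the last one synthesize, and the coupling is a sum of products of weights along active paths. In Section~\ref{history} we review how formulas of this kind have been derived and fix the setting. Section~\ref{main} contains the proof and an application to stability.

The contribution of this note is a proof of the decomposition (Theorem~\ref{atomic}) that consists of one displayed equation. The derivations recalled below find a formula for the first few layers and carry it through the next weight matrix. We leave the weight matrices intact and split the activation matrices, all at the same time. Atoms, coefficients and paths then appear together. The theorem is elementary, so the saving is modest in absolute terms, and neither the formula nor the algebraic device is new. What is removed is the recursion over subnetworks, the separate computations for small depths, and the passage from a matrix to its rows or entries and back.

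\section{From matrix products to path sums and atoms}\label{history}

\textit{Products and paths:}
Reading the entries of a matrix product as sums over paths is classical in combinatorics, see, e.g.,~\cite{Zeilberger}. In quantum mechanics such sums are obtained by inserting a resolution of the identity between consecutive operators, a device associated with Dirac~\cite{Dirac} and with Feynman's sum over paths~\cite{Feynman}. We borrow this idea. For a rectifier network nothing even has to be inserted, since an activation matrix is already a resolution of the identity with the inactive terms omitted. No result from these works is assumed.

\medskip
\textit{Path sums in rectifier networks:}
Path expansions of the network output predate~\cite{HH}; they are used by Choromanska et al.~\cite{Choromanska} and Balduzzi~\cite{Balduzzi}, among others. The shortest worked derivation we know is that of Kawaguchi, Kaelbling and Bengio~\cite[Section~5.1]{KKB}. They write one output coordinate as a sum over the preceding layer, substitute this relation into itself until the input is reached, and apply the distributive law. To arrive at atoms from there, one still has to freeze the activations, read off the matrix entries and reassemble them into outer products. Stock and Gribonval~\cite[Lemmas~9 and~10]{SG} and Bona-Pellissier, Malgouyres and Bachoc~\cite[Appendix~B]{BMB} prove path formulas that include biases, by induction on the number of layers.

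\medskip
\textit{Rank one decompositions:}
The proof in~\cite{HH} starts with two layers. It extracts a row from the result to treat three layers, extracts a row again to treat four, and continues in this manner. A decomposition into one rank one matrix per active path, which is the form~\eqref{paths} below, is also used by Alexandr and Mont\'ufar~\cite{AM} to study algebraic constraints on network outputs.

\medskip
\textit{ReLU representations:}
We keep the setting of~\cite{HH}. Let $L\geq2$, and let $M_k\bx=\bW_k\bx+\bb_k$ with $\bW_k\in\R^{N_k\times N_{k-1}}$ and $\bb_k\in\R^{N_k}$ for $k=1,\ldots,L$. With $\rho(t)=\max(0,t)$ applied to each coordinate, the associated \emph{ReLU representation} is
\[
\mathcal M_L=M_L\circ\rho\circ M_{L-1}\circ\cdots\circ\rho\circ M_1\colon\R^{N_0}\to\R^{N_L}.
\]

\paragraph{Notation:}
The symbol $\be_i$ stands for the $i$-th standard basis column, of whichever length the product containing it requires. Thus the columns, rows and entries of $\bW_k$ are
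\begin{equation}\label{notation}
\bw_{k,:i}=\bW_k\be_i,\qquad
\bw_{k,j:}=\be_j^\top\bW_k,\qquad
w_{k,ji}=\be_j^\top\bW_k\be_i.
\end{equation}
The matrix product of a column and a row is written with $\otimes$ and called an \emph{atom}. Atoms are counted by their indices, even if some coincide or vanish. The support of a vector is denoted by $\spt$, and $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices. Empty sums are $0$ and empty products are $1$.

\section{Path expression for ReLU representations}\label{main}

Let $\theta=(\theta_1,\ldots,\theta_{L-1})$ with $\theta_k\in\{0,1\}^{N_k}$, and call $S_k=\spt\theta_k$ the set of \emph{active neurons} of layer $k$. Putting $\diag(\theta_k)$ in place of the $k$-th rectifier gives the affine map
\[
\mathcal M_L^\theta=M_L\circ\diag(\theta_{L-1})\circ\cdots\circ M_2\circ\diag(\theta_1)\circ M_1.
\]
Linear parts multiply under composition, so the linear part of $\mathcal M_L^\theta$ is
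\begin{equation}\label{product}
\bA^\theta=\bW_L\diag(\theta_{L-1})\cdots\bW_2\diag(\theta_1)\bW_1.
\end{equation}

\paragraph{Configurations and paths:}
Let $R^\theta$ be the set of inputs for which, in the composition $\mathcal M_L^\theta$, the vector entering each $\diag(\theta_k)$ is nonnegative on $S_k$ and nonpositive elsewhere. On such a vector $\diag(\theta_k)$ and $\rho$ agree, so $\mathcal M_L=\mathcal M_L^\theta$ on $R^\theta$. In~\cite{HH}, $\theta$ is called a \emph{configuration} when $R^\theta$ is non-empty. An \emph{active path} is a choice of one active neuron in each hidden layer, that is, an element $(i_1,\ldots,i_{L-1})$ of
\[
P^\theta=S_1\times\cdots\times S_{L-1}.
\]

\begin{exam}
Let $L=3$ and suppose that there is just one active path, with $S_1=\{i\}$ and $S_2=\{j\}$. Moving the brackets turns \eqref{product} into a multiple of an atom:
\[
\bW_3(\be_j\be_j^\top)\bW_2(\be_i\be_i^\top)\bW_1
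=(\bW_3\be_j)(\be_j^\top\bW_2\be_i)(\be_i^\top\bW_1)
=w_{2,ji}\,\bw_{3,:j}\otimes\bw_{1,i:}.
\]
\end{exam}

\subsection{Atoms and coefficients}
The following statement contains all of~\cite[Theorem~5]{HH}, whose three cases are listed as (i)--(iii).

\begin{thm}\label{atomic}
For every $L\geq2$ and every binary $\theta$, in particular for every configuration of $\mathcal M_L$,
\begin{equation}\label{paths}
\bA^\theta=\sum_{(i_1,\ldots,i_{L-1})\in P^\theta}
\Bigl(\prod_{k=2}^{L-1}w_{k,i_ki_{k-1}}\Bigr)\,\bw_{L,:i_{L-1}}\otimes\bw_{1,i_1:}.
\end{equation}
Thus $\bA^\theta$ lies in the span of the atoms $\bw_{L,:i_{L-1}}\otimes\bw_{1,i_1:}$ with $i_1\in S_1$ and $i_{L-1}\in S_{L-1}$. In detail:
\begin{itemize}
\item[(i)] If $L=2$, it is the sum of the $|S_1|$ atoms $\bw_{2,:i_1}\otimes\bw_{1,i_1:}$.
\item[(ii)] If $L=3$, it combines the $|S_1||S_2|$ atoms $\bw_{3,:i_2}\otimes\bw_{1,i_1:}$ with the coefficients $w_{2,i_2i_1}$.
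\item[(iii)] If $L>3$, it combines at most $|S_1||S_{L-1}|$ atoms, with the coefficients
\[
c_{i_{L-1},i_1}=\sum_{i_2\in S_2,\ldots,i_{L-2}\in S_{L-2}}w_{L-1,i_{L-1}i_{L-2}}\cdots w_{2,i_2i_1}.
\]
Each coefficient is a sum over $\prod_{k=2}^{L-2}|S_k|$ paths, and each path takes one weight from each of $\bW_2,\ldots,\bW_{L-1}$.
\end{itemize}
\end{thm}

\begin{proof}
Substitute $\diag(\theta_k)=\sum_{i_k\in S_k}\be_{i_k}\be_{i_k}^\top$ in \eqref{product} and multiply out:
\[
\bA^\theta=\sum_{(i_1,\ldots,i_{L-1})\in P^\theta}
(\bW_L\be_{i_{L-1}})\,
\underbrace{(\be_{i_{L-1}}^\top\bW_{L-1}\be_{i_{L-2}})\cdots(\be_{i_2}^\top\bW_2\be_{i_1})}_{L-2\text{ scalar factors}}\,
(\be_{i_1}^\top\bW_1).
\]
By \eqref{notation} this is \eqref{paths}. For $L=2$ and $L=3$ it reads as (i) and (ii), and collecting the paths with the same endpoints $i_1$ and $i_{L-1}$ gives (iii).
\end{proof}

Only associativity and distributivity of the matrix product were used. A layer without active neurons needs no separate treatment: then $P^\theta$ is empty and both sides of \eqref{paths} vanish.

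\subsection{Lipschitz regularity}
The substitution does not depend on the diagonal entries being binary. For real vectors $\tau_k\in\R^{N_k}$, define $\bA^\tau$ as in \eqref{product} and use $\diag(\tau_k)=\sum_{i\in\spt\tau_k}\tau_{k,i}\,\be_i\be_i^\top$. The same computation gives
\begin{equation}\label{real}
\bA^\tau=\sum_{i_1\in\spt\tau_1,\ldots,i_{L-1}\in\spt\tau_{L-1}}
\Bigl(\prod_{k=1}^{L-1}\tau_{k,i_k}\Bigr)
\Bigl(\prod_{k=2}^{L-1}w_{k,i_ki_{k-1}}\Bigr)\,\bw_{L,:i_{L-1}}\otimes\bw_{1,i_1:}.
\end{equation}
We take the $\tau_{k,i}$ to be difference quotients of the rectifier. Describing an activation through its slopes is standard in Lipschitz estimation~\cite{CP,Fazlyab}, as is bounding a network by a sum over its paths, see~\cite{Gonon} and the references there. Here this recovers the local and the global estimates of~\cite[Theorem~6]{HH} from one inequality.

\begin{cor}
Let $\bx,\bx'\in\R^{N_0}$, and let $T_k$ be the set of neurons in hidden layer $k$ whose rectified outputs at $\bx$ and $\bx'$ differ.
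\begin{itemize}
\item[(i)] If the rows of $\bW_1$ and the columns of $\bW_L$ are unit vectors, and all entries of $\bW_2,\ldots,\bW_{L-1}$ have modulus at most $C$, then
\[
\|\mathcal M_L(\bx)-\mathcal M_L(\bx')\|\leq C^{L-2}\Bigl(\prod_{k=1}^{L-1}|T_k|\Bigr)\|\bx-\bx'\|.
\]
Hence $\mathcal M_L$ is Lipschitz with constant $C^{L-2}\prod_{k=1}^{L-1}|S_k|$ on $R^\theta$, and with constant $(CN)^{L-2}N$ on $\R^{N_0}$, where $N=\max\{N_1,\ldots,N_{L-1}\}$.
\item[(ii)] If $\|\bW_k\|\leq\sigma$ for all $k$, then $\|\mathcal M_L(\bx)-\mathcal M_L(\bx')\|\leq\sigma^L\|\bx-\bx'\|$.
\end{itemize}
\end{cor}

\begin{proof}
Let $\by_k$ and $\by_k'$ be the vectors entering the $k$-th rectifier at $\bx$ and $\bx'$. Set
\[
\tau_{k,i}=\frac{\rho(y_{k,i})-\rho(y'_{k,i})}{y_{k,i}-y'_{k,i}}\in(0,1]\quad\text{for }i\in T_k,
\qquad \tau_{k,i}=0\quad\text{otherwise.}
\]
Then $\rho(\by_k)-\rho(\by'_k)=\diag(\tau_k)(\by_k-\by'_k)$. Biases cancel in differences, so
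\[
\mathcal M_L(\bx)-\mathcal M_L(\bx')=\bA^\tau(\bx-\bx').
\]
Under the hypotheses of (i), the sum \eqref{real} has $\prod_k|T_k|$ terms, each of norm at most $C^{L-2}$. This proves the inequality. If $\bx,\bx'\in R^\theta$, the neurons outside $S_k$ output zero at both points, so $T_k\subseteq S_k$. For arbitrary $\bx,\bx'$ we have $|T_k|\leq N$. For (ii), take norms in the product defining $\bA^\tau$ and use $\|\diag(\tau_k)\|\leq1$.
\end{proof}

\end{document}
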